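# Where Robust Conditional Gradient Type Methods Stop: The Complexity of Closing the Robust Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhuo, Liu and Caramanis robustify Conditional Gradient (CG) methods by scoring each atom with a one-dimensional robust mean. These scores need not be the derivatives of any objective, so it is unclear what the method should converge to. We show that it always has a stationary point, and we determine the complexity of finding one.

First, for $K$ strongly convex quadratic losses on the simplex, every piecewise linear robust mean has an exact threshold. Let $\Lambda$ be $\sqrt K$ times its Lipschitz constant. The problem is polynomial up to condition number $(\Lambda+1)/(\Lambda-1)$ and PPAD-complete beyond it. For the median of three, the threshold is $2+\sqrt3$. For general atom sets it drops to $1$.

Next, we consider Gaussian linear regression with outliers. With median of means, beating the statistical floor by a constant factor is PPAD-hard under randomized reductions. With the trimmed mean, accuracy $\delta$ is attainable in time $\exp(\tilde O(\delta^{-2}))$, and the exponent $2$ is optimal unless Pure-Circuit has a subexponential algorithm.

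## 1 Introduction

Consider the structured estimation problem
$$\beta^*=\arg\min_{\beta}\ \mathbb E\, f_\beta(x,y)\qquad\text{s.t.}\qquad \beta\in\mathrm{conv}(\mathcal A),$$
where $\mathcal A$ is a finite set of atoms. The data provide losses $f_1,\dots,f_K$, one for each sample or block of samples. The Robust Linear Minimization Oracle (RLMO) of [ZLC20] gives an atom $a$ the score
$$r_a(\beta)=R\big(\langle a,\nabla f_1(\beta)\rangle,\dots,\langle a,\nabla f_K(\beta)\rangle\big),$$
where $R$ is a median or a trimmed mean.

Their methods, Robust-PCG and Robust-DICG, move weight from the active atom of highest score to the atom of lowest score. At $\beta=\sum_a\lambda_aa$, the incentive to move is the **robust gap**
$$\mathrm{gap}(\lambda)=\max_{a:\lambda_a>0}r_a(\beta)-\min_{a\in\mathcal A}r_a(\beta).$$
We call $\lambda$ **stationary** if its gap is zero.

When $R$ is the mean, the stationary points are the empirical risk minimizers. For robust $R$, [ZLC20] describe the iterates as converging to an estimator $\hat\beta$, and suggest tuning the step size with a robust duality gap. Their analysis, however, ends once the iterate is within the statistical error of $\beta^*$. Does RLMO define an estimator that can be computed? That is, can any efficient algorithm close the robust gap?

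**Contributions.**

- Stationary points always exist. On the simplex, we find the exact condition number at which computing one changes from polynomial to PPAD-complete, for every piecewise linear $R$. It is finite unless $R$ is the mean. For general atom sets, every condition number above $1$ is hard (Section 4.2).
- For median of means on Gaussian regression data with a few corrupted blocks, Robust-DICG reaches gap $O(\sqrt{\log d/n})$. Reaching a small constant times $\sqrt{\log d/n}$ is PPAD-hard (Section 4.3).
- For the trimmed mean, every least-squares data set has a sparse, nearly stationary point, whatever its conditioning. This gives a quasi-polynomial approximation scheme, and we give a reduction that matches its exponent (Section 4.4).

These results concern optimization error below the statistical error. They do not contradict the estimation guarantees of [ZLC20].

**Related work.** The linear convergence of pairwise CG methods is due to [LJ15, GM16]. Analyses of robust gradient methods [YCRB18, PSBR20] prove convergence to a neighborhood of $\beta^*$. The closest work is [BLGB26], which shows that non-affine aggregation rules destroy the monotonicity of gradients, and with it the usual guarantees of convergence to a fixed point. We locate exactly where this happens for coordinate-wise rules, and show that beyond that point the obstacle applies to all efficient algorithms. Coordinate-wise median equilibria also appear in voting theory [Kra72]. We know of no earlier complexity result for the stationary points studied here.

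Fixed points of gradient descent are hard to find for nonconvex functions encoded by circuits [FGHS23, GD26]. Our losses are explicit convex quadratics, so all the difficulty comes from $R$. We reduce from Nash equilibrium [CDT09] and from Pure-Circuit [DFHM22], the latter through networks similar to those of [PP21]. Searching over small supports and using low approximate rank are ideas from [LMM03, ALSV13]. There the payoffs are bilinear, while our scores are nonlinear with arbitrarily large slopes.

## 2 Preliminary

### 2.1 Notation

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $\mathrm{clip}_I$ for projection onto an interval $I$, and $\Pi$ for projection onto the probability simplex. "On the simplex" means that the atoms are the standard basis of $\mathbb R^d$, so that $\lambda=\beta$.

We describe reductions with real numbers. Each tolerates an inverse polynomial error in the scores, so all entries can be rounded to polynomially many bits.

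### 2.2 Robust Mean Estimation

**Definition 1.** A *robustifier* is a continuous, piecewise affine map $R:\mathbb R^K\to\mathbb R$, with finitely many rational pieces, that is permutation invariant and satisfies $R(t+c\mathbf 1)=R(t)+c$. Its *sensitivity* is $\Lambda=\sqrt K\,\mathrm{Lip}(R)$, where $\mathrm{Lip}(R)$ is the Euclidean Lipschitz constant.

The entries of any gradient of $R$ sum to one. Hence $\Lambda\ge1$, with equality only for the mean, up to an additive constant. The two estimators of [ZLC20] are the following.

1. **Median of means (MOM).** Each $f_k$ is the average loss of a block of $m=n/K$ samples, $K$ is odd, and $R$ is the median. Here $\Lambda=\sqrt K$.
2. **Trimmed mean (TrM).** There is one loss per sample, and $R$ averages what remains after deleting the $\epsilon n$ largest and the $\epsilon n$ smallest values. Here $\Lambda=(1-2\epsilon)^{-1/2}$.

### 2.3 Corruption Model

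**Model 1 (Gaussian regression on the simplex).** Clean samples satisfy $y=\langle x,\beta^*\rangle+\xi$, with independent $x\sim N(0,I_d)$ and $\xi\sim N(0,1)$. The loss is $\frac12(\langle x,\beta\rangle-y)^2$. An adversary replaces at most $\epsilon n$ samples, where $\epsilon\le1/4$. We write $\Delta=\beta-\beta^*$, which is also the population gradient.

### 2.4 A PPAD-hard Problem

In Pure-Circuit, each node is the output of exactly one gate and must receive a value in $\{0,1,\bot\}$. The values $0$ and $1$ are called pure.

- A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must be pure, and both must equal the input if the input is pure.

Finding such an assignment is PPAD-complete [DFHM22]. We use a numerical version.

**Definition 2.** A *network* is a loopless directed graph with in-degrees and out-degrees at most $2$, together with numbers $b_v,g_v\in[0,10]$. A *solution* is a vector $z\ge0$ such that
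$$\Big|z_v-\Big(b_v-g_v\sum_{u\to v}z_u\Big)_+\Big|\le\frac1{100}\qquad\text{for every node }v.$$

**Lemma 1.** Pure-Circuit with $N$ nodes reduces in polynomial time to solving a network with $O(N)$ nodes.

## 3 Algorithm Design

### 3.1 Fixed-point Iteration for Well-conditioned Losses

We call the losses *$\kappa$-conditioned* if all their Hessians have spectrum in one interval $[\alpha,\kappa\alpha]$ with $\alpha>0$. Put $\bar\alpha=\alpha(\kappa+1)/2$.

> **Algorithm 1 (on the simplex).** Start at a vertex and repeat $\beta\leftarrow\Pi(\beta-r(\beta)/\bar\alpha)$.

### 3.2 Sparse Search for the Trimmed Mean

For least squares, the TrM scores are affine wherever the order of the values $\langle a,\nabla f_i(\beta)\rangle$ is fixed for every atom $a$. These orders are determined by at most $n^2|\mathcal A|$ hyperplanes.

> **Algorithm 2.** Input: a support size $k$.
> 1. For each $S\subseteq\mathcal A$ with $|S|\le k$, list the cells into which these hyperplanes cut the simplex of weights on $S$.
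> 2. On each closed cell, minimize $\max_{a\in S}r_a-\min_{a\in\mathcal A}r_a$ by linear programming.
> 3. Return the best weights found.

The running time is $(n|\mathcal A|)^{O(k)}$ times a polynomial in the input length. Theorem 3 specifies $k$.

## 4 Theoretical Analysis

We first record what is easy. We then give the exact threshold, and finally treat the two estimators in Model 1. All proofs are in the appendix.

### 4.1 Existence and the Statistical Floor

**Proposition 1.** For any robustifier, atom set and quadratic losses, a stationary point exists. For a fixed robustifier, and for MOM and TrM, finding weights with gap at most $\delta$ is in PPAD.

The next statement is a simple case of the stability principle of [ZLC20].

**Proposition 2 (Reaching the floor).** In Model 1, suppose that for some $\psi\le1$,
$$\|r(\beta)-\Delta\|_\infty\le\psi+\tfrac18\|\Delta\|_\infty\qquad\text{for all }\beta\text{ in the simplex}.\tag{1}$$
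Then $\|\Delta\|_\infty\le\frac43(\mathrm{gap}(\beta)+2\psi)$ for all such $\beta$. Moreover, Robust-DICG with a constant step size reaches gap at most $6\psi$ within $O(\psi^{-2})$ iterations.

### 4.2 The Exact Threshold

Consider the problem of finding weights with gap at most $\delta\alpha$, given $\kappa$-conditioned quadratics $f_1,\dots,f_K$ and $1/\delta$ in unary.

**Theorem 1 (Exact threshold).** Fix a robustifier with $\Lambda>1$, and let
$$\kappa_R=\frac{\Lambda+1}{\Lambda-1}.$$

**A.** On the simplex, the problem is solvable in polynomial time if $\kappa\le\kappa_R$. If $\kappa<\kappa_R$, the stationary point is unique, and Algorithm 1 converges to it linearly with ratio $\Lambda\frac{\kappa-1}{\kappa+1}$.

**B.** On the simplex, the problem is PPAD-complete for every fixed $\kappa>\kappa_R$.

**C.** For general atom sets, the problem is PPAD-complete for every fixed $\kappa>1$. This holds even for linearly independent atoms whose Gram matrix has condition number bounded in terms of $R$ and $\kappa$.

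For MOM, $\kappa_R=(\sqrt K+1)/(\sqrt K-1)$. For TrM, $\kappa_R\sim2/\epsilon$ as $\epsilon\to0$.

Part C is a consequence of scoring atoms directly. If one instead robustifies the coordinates of the gradient, the contraction behind part A holds over every compact convex set.

### 4.3 Median of Means: The Floor Is Optimal

Following [ZLC20], let $K$ be the least odd integer with $K\ge18\log d$. Put $\psi_0=m^{-1/2}\asymp\sqrt{\log d/n}$. They use MOM against heavy tails. We use its other standard property, tolerance of a minority of corrupted blocks.

**Theorem 2 (Constant-factor hardness).** Fix $\epsilon\in(0,1/4]$ and $\kappa>1$. There are constants $c,C>0$ with the following property. For every network with $N\ge C$ nodes there is $s=\Theta(N)$ as follows. Take Model 1 with any $d\ge s$, any $m\ge Cs^2\log d$, and $\beta^*$ uniform on $s$ coordinates. A polynomial-time adversary can replace at most $\epsilon K$ blocks so that, with probability at least $0.9$:

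**A.** Condition (1) holds with $\psi=O(\psi_0)$.

**B.** Any $\beta$ with $\mathrm{gap}(\beta)\le c\psi_0$ yields a solution of the network in polynomial time.

Moreover, the replaced blocks are $\kappa$-conditioned on the support of $\beta^*$.

Thus the gap reached in Proposition 2 is optimal up to a constant, unless PPAD has randomized polynomial-time algorithms. The outliers are responsible for this. When $d=s$, clean blocks have spectra in $1\pm O(\sqrt{d/m})$ with high probability, so Theorem 1A applies to the clean sample.

### 4.4 Trimmed Mean: The Cost of Going Below the Floor

**Theorem 3 (Sparse nearly stationary points).** Take arbitrary least-squares data, any atom set, and TrM with $\epsilon\le1/4$. Let $\tau$ bound the absolute values retained by TrM, over all atoms and all $\beta\in\mathrm{conv}(\mathcal A)$. For every $\eta\in(0,1/2)$, some weights supported on
$$k=O\big(\eta^{-2}\log^3(|\mathcal A|/\eta)\big)$$
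atoms have gap at most $\eta\tau$. Algorithm 2 finds such weights.

In Model 1 with $n\ge\log d$, all clean values are $O(\log(nd))$ with high probability, uniformly over the simplex. Hence $\tau=O(\log(nd))$ for every adversary. TrM then differs from the mean of the original sample by $O(\epsilon\tau)$, so (1) holds with the floor of [ZLC20],
$$\psi=O\big(\epsilon\log(nd)+\sqrt{\log d/n}\big).$$
Theorem 3 goes below this floor, reaching any gap $\delta$ in time $\exp(\delta^{-2}\,\mathrm{polylog}(nd/\delta))$.

**Theorem 4 (Matching reduction).** Fix $\epsilon\in(0,1/4]$. There are constants $c,C>0$ with the following property. For every network with $N\ge C$ nodes there is $d=\Theta(N)$ as follows. Take Model 1 with $\beta^*$ a vertex and any $n\ge d^6$ such that $\epsilon n$ is an integer. Draw $\epsilon n$ outliers i.i.d. from an explicit distribution that does not depend on the clean sample. With probability at least $0.9$, any $\beta$ whose TrM gap is at most $c/\sqrt N$ yields a solution of the network in polynomial time.

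Consequently, gap $n^{-\gamma}$ is PPAD-hard under randomized reductions for every $\gamma>0$. Also, an algorithm with running time $\exp(\delta^{-2+\gamma}\,\mathrm{polylog}(nd/\delta))$ would solve Pure-Circuit in randomized time $\exp(\tilde O(N^{1-\gamma/2}))$. The optimality of the exponent $2$ is conditional on there being no such algorithm.

## 5 Illustrative Example

The median of three shows the mechanism of Theorem 1. For $k=1,2,3$, let $E_k$ be the reflection of $\mathbb R^3$ that exchanges $\mathbf 1$ and $-\sqrt3e_k$. The matrix $H_k=I+E_k/\sqrt3$ has condition number $2+\sqrt3$, and its $k$-th row is $e_k-\mathbf 1/3$.

Split the coordinates into $N$ triples, and give $f_k$ the Hessian $H_k$ on each triple. Choose the linear terms so that on the $k$-th coordinate of each triple, $f_k$ has coefficient zero and always supplies the median.

The score of a coordinate is then its value minus the mean of its triple. Every point that is constant on triples is stationary, although each loss is strongly convex. An arbitrarily small perturbation of the Hessians can now impose any symmetric game on the masses of the triples.

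## A Appendix: Proofs for Sections 2.4 and 4.1

**Proof of Lemma 1.** Copy each node through a tree of PURIFY gates, so that every node feeds at most one gate. The size stays $O(N)$. Pure values are copied faithfully, so a solution of the new circuit restricts to a solution of the old one.

For $\theta\in\{\frac14,\frac12,\frac34\}$, let $T_\theta(S)=\mathrm{clip}_{[0,1]}(\frac12+10(\theta-S))$. Three network nodes in series compute $T_\theta$ within $0.03$:
$$z'=(\tfrac12+10\theta-10S)_+,\qquad z''=(1-z')_+,\qquad z=(1-z'')_+.$$
Read values at most $0.03$ as $0$, values at least $0.97$ as $1$, and all others as $\bot$.

NOR is implemented by $T_{1/2}(z_u+z_v)$. For PURIFY, compute $t=T_{1/2}(z_u)$ and output $T_{1/4}(t)$ and $T_{3/4}(t)$. A pure input is negated twice. For any input, the first output is $0$ if $t\ge0.3$, and the second is $1$ if $t\le0.7$. All degrees are at most $2$. ∎

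**Proof of Proposition 1.** Let $\lambda'=\Pi(\lambda-r(\lambda)/h)$ for some $h>0$. By the optimality conditions for $\Pi$, the quantity $h(\lambda'_a-\lambda_a)+r_a(\lambda)$ is minimal at every $a$ in the support of $\lambda'$. Therefore
$$\mathrm{gap}(\lambda')\le2h\|\lambda'-\lambda\|_\infty+2\|r(\lambda')-r(\lambda)\|_\infty.\tag{2}$$
Brouwer's theorem gives a fixed point of $\lambda\mapsto\lambda'$, which is stationary by (2). This map is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Finding an almost fixed point of such a map is in PPAD [EY10], and (2) turns one into weights of small gap. ∎

**Proof of Proposition 2.** The entries of $\Delta$ sum to zero. If $\Delta\ne0$, its smallest entry is negative, and its largest entry is positive and hence in the support of $\beta$. By (1),
$$\mathrm{gap}(\beta)\ge\|\Delta\|_\infty-2\psi-\tfrac14\|\Delta\|_\infty,$$
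which is the first claim.

Start at a vertex and use a step $h\in(\psi/2,\psi]$ that is a power of two. The iterates lie in $h\mathbb Z^d$ and therefore stay feasible. While the gap exceeds $6\psi$, the selected pair satisfies
$$\Delta_{j^-}-\Delta_{j^+}\ge\mathrm{gap}-2\psi-\tfrac13(\mathrm{gap}+2\psi)\ge\tfrac43\psi.$$
So $\frac12\|\Delta\|^2$, which starts at no more than $1$, decreases by at least $\frac43h\psi-h^2\ge\psi^2/6$. ∎

## B Appendix: The Exact Threshold

**Proof of Theorem 1A.** Let $\eta=(\kappa-1)/(\kappa+1)$. Write $\nabla f_k(\beta)=\bar\alpha\beta+u_k(\beta)$, where $u_k$ is $\bar\alpha\eta$-Lipschitz. By translation equivariance, $r(\beta)=\bar\alpha\beta+u(\beta)$, where $u$ is obtained by applying $R$ coordinate-wise to $u_1,\dots,u_K$. Summing over coordinates gives
$$\|u(\beta)-u(\beta')\|^2\le\frac{\Lambda^2}K\sum_k\|u_k(\beta)-u_k(\beta')\|^2\le(\Lambda\bar\alpha\eta)^2\|\beta-\beta'\|^2.$$
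Hence the update $\beta\mapsto\Pi(-u(\beta)/\bar\alpha)$ is $\Lambda\eta$-Lipschitz, and $\Lambda\eta<1$ exactly when $\kappa<\kappa_R$. Its fixed points are the stationary points. By (2), the gap also decreases geometrically.

For $\kappa=\kappa_R$, add $\frac{\delta\alpha}4\|\beta\|^2$ to every loss. This changes the gap by at most $\delta\alpha/2$ and gives contraction ratio $1-\Omega(\delta)$. ∎

**Proof of Theorem 1B.** Membership is Proposition 1. By [CDT09] and the standard symmetrization of bimatrix games, the following problem is PPAD-hard. Given $A\in\mathbb R^{N\times N}$ with $\|A\|\le1$, find $\zeta$ in the simplex such that
$$\langle A\zeta,\zeta-\zeta'\rangle\le1/\mathrm{poly}(N)\qquad\text{for all }\zeta'\text{ in the simplex}.\tag{3}$$

*Step 1: linearizing the scores.* Choose a point $p$ in the interior of a piece of $R$ whose gradient $w$ has maximal norm. Then $\sum_kw_k=1$ and $\sqrt K\|w\|=\Lambda$.

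Index the losses by $k\in\mathbb Z_K$ and the coordinates by $(v,q)\in[N]\times\mathbb Z_K$. For symmetric matrices $M_k$ of bounded norm, define $f_k$ by
$$\partial_{v,q}f_k(\beta)=p_{k-q}+\omega(M_k\beta)_{v,q}.$$
For a small constant $\omega>0$, the input to $R$ at coordinate $(v,q)$ stays in a cyclic shift of the chosen piece, for every $\beta$ in the simplex. Thus
$$r(\beta)=R(p)\mathbf 1+\omega J\beta,\qquad J=\sum_k(I\otimes D_k)M_k,\qquad D_k=\mathrm{diag}(w_{k-q})_{q\in\mathbb Z_K}.$$
Note that $\sum_kD_k=I$, $\sum_kD_k^2=\|w\|^2I$, and $\|D_k\mathbf 1\|=\|w\|$.

*Step 2: cancelling the curvature.* Let $E_k$ be the Householder reflection of $\mathbb R^K$ with
$$E_k\mathbf 1=-\frac{\sqrt K}{\|w\|}D_k\mathbf 1.$$
Put $H_k=I+E_k/\Lambda$ and $J_0=\sum_kD_kH_k$. The spectrum of $H_k$ is $\{1\pm1/\Lambda\}$, whose ratio is $\kappa_R$. We have
$$J_0\mathbf 1=\mathbf 1-\|w\|^{-2}\sum_kD_k^2\mathbf 1=0.$$
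By Cauchy–Schwarz, $\|\sum_kD_kE_k\|\le\sqrt K\|w\|=\Lambda$, so $x^\top J_0x\ge0$ for all $x$. Conjugation by a cyclic shift permutes the terms of $J_0$, so $J_0$ is circulant.

*Step 3: inserting the game.* Since $\Lambda>1$, we may define
$$y_k=\frac{D_k\mathbf 1-\mathbf 1/K}{\|w\|^2-1/K},\qquad Y_k=\frac{y_k\mathbf 1^\top-\mathbf 1y_k^\top}K,\qquad Y=\sum_kD_kY_k.$$
Then $y_k\perp\mathbf 1$ and $\sum_kD_ky_k=\mathbf 1$. Hence $Y\mathbf 1=\mathbf 1$, and $Y$ is circulant.

Write $A=S+T$, with $S$ symmetric and $T$ antisymmetric. Let $P=I-\mathbf 1\mathbf 1^\top/K$, and set
$$M_k=I\otimes(H_k+\gamma P)+\gamma'(S\otimes I+T\otimes Y_k),\qquad\gamma'=\frac\gamma{1+\|Y\|}.$$
The matrix $T\otimes Y_k$ is symmetric because both factors are antisymmetric. For a small constant $\gamma>0$, the losses are $\kappa$-conditioned. Moreover,
$$J=I\otimes(J_0+\gamma P)+\gamma'(S\otimes I+T\otimes Y).$$

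*Step 4: decoding.* Write $\beta=\zeta\otimes\mathbf 1/K+\xi$, where $\zeta_v=\sum_q\beta_{v,q}$ and $\xi\in\mathbb R^N\otimes\mathbf 1^\perp$. We have $J(\zeta\otimes\mathbf 1)=\gamma'(A\zeta)\otimes\mathbf 1$. Circulant matrices preserve $\mathbf 1^\perp$, so $J\xi\in\mathbb R^N\otimes\mathbf 1^\perp$. The choice of $\gamma'$ gives $\xi^\top J\xi\ge0$.

Therefore, for every $\zeta'$ in the simplex,
$$\mathrm{gap}(\beta)\ge\langle r(\beta),\beta-\zeta'\otimes\mathbf 1/K\rangle=\frac{\omega\gamma'}K\langle A\zeta,\zeta-\zeta'\rangle+\omega\,\xi^\top J\xi\ge\frac{\omega\gamma'}K\langle A\zeta,\zeta-\zeta'\rangle.$$
An inverse polynomial gap thus gives (3). ∎

**Proof of Theorem 1C.** Step 4 only needs $J_0$ to be circulant, to vanish on $\mathbf 1$, and to have a nonnegative quadratic form on $\mathbf 1^\perp$. For a small constant $\nu>0$, replace Step 2 by
$$G=P+\frac\nu K\mathbf 1\mathbf 1^\top,\qquad H_k=G-\frac\nu K(y_k\mathbf 1^\top+\mathbf 1y_k^\top).$$
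Then $H_k\mathbf 1=\nu(\mathbf 1-y_k)$, so $J_0\mathbf 1=0$. Also $J_0=P+O(\nu)$ is circulant and positive on $\mathbf 1^\perp$. Build the $f_k$ as before, with $\gamma=\nu^2$.

Let the atoms be the columns of $V=I\otimes G^{1/2}$, and use the losses $\beta\mapsto f_k(V^{-1}\beta)$. Their atom scores at $\beta=V\lambda$ equal the coordinate scores of the $f_k$ at $\lambda$, so Step 4 applies. Their Hessians are $\omega V^{-1}M_kV^{-1}=\omega(I+O(\sqrt\nu))$, which are $\kappa$-conditioned for small $\nu$. The Gram matrix of the atoms has condition number $1/\nu$. ∎

## C Appendix: Hardness for Median of Means

**Proof of Theorem 2.** Let $Q$ be a large odd constant depending on $\kappa$. The support of $\beta^*$ consists of a *signal* coordinate $j=(v,q)$ and a *twin* $j'$ for every node $v$ and every $q\in[Q]$. Thus $s=2NQ$.

The adversary replaces $Q+2$ groups of $k$ blocks each, where $k$ is the largest odd integer with $(Q+2)k\le\epsilon K$. Blocks within a group are identical. For large $N$ we have $k=\Omega(K)$. The number $K'=K-(Q+2)k$ of clean blocks is even.

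*Step 1: the clean blocks.* Coordinate $j$ of the gradient of a clean block $b$ is
$$\Delta_j+w_{bj}+e_{bj},\qquad w_{bj}=-\frac1m\sum_{i\in b}x_{ij}\xi_i,\qquad e_b=(\hat\Sigma_b-I)\Delta,$$
where $\hat\Sigma_b$ is the second moment matrix of the block.

With high probability, all entries of every $\hat\Sigma_b-I$ are $O(\sqrt{\log d/m})$, and $\sum_{i\in b}\xi_i^2\in[m/4,4m]$ for every $b$. Negative entries of $\Delta$ occur only on the support of $\beta^*$, so $\|\Delta\|_1\le2s\|\Delta\|_\infty$. Hence $|e_{bj}|\le\iota\|\Delta\|_\infty$ for all $\beta$, where $\iota=O(C^{-1/2})$.

Conditionally on the noise, and for fixed $j$, the $w_{bj}$ are independent centered Gaussians with standard deviations in $[\psi_0/2,2\psi_0]$. For a large absolute constant $C_0$ and $a=c_1\psi_0$ with $c_1$ small, each of the following fails with probability at most $e^{-K}$.

- Fewer than $K/4$ clean blocks have $|w_{bj}|>C_0\psi_0$. This is a binomial tail bound.
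- No interval of length $4a$ contains $k+1$ of the $w_{bj}$. The failure probability is at most $K\binom Kk(4c_1)^k$, and $k=\Omega(K)$.

Since $d\le e^{K/18}$, both hold for all $j$ with high probability. On each coordinate, more than half of all blocks are then within $C_0\psi_0+\iota\|\Delta\|_\infty$ of $\Delta_j$. This proves part A.

From now on assume $\mathrm{gap}(\beta)\le c\psi_0$. Proposition 2 gives $\|\Delta\|_\infty\le4C_0\psi_0$. For large $C$, it follows that $|e_{bj}|\le a$ and that $\beta$ is positive on the support of $\beta^*$.

Let $o_j$ be the midpoint of the order statistics of $(w_{bj})_b$ with ranks $(K'-k+1)/2$ and $(K'+k+1)/2$. These are at least $4a$ apart, and $|o_j|\le C_0\psi_0$.

Subtract $\Delta_j$ from all values on coordinate $j$, and suppose that the median $y_j$ of the $Q+2$ group values lies in $[o_j-a,o_j]$. Then the number of blocks with value at most $y_j$ is at least
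$$\frac{Q+3}2k+\frac{K'-k+1}2=\frac{K+1}2.$$
The same bound holds for values at least $y_j$. Hence
$$r_j=\Delta_j+y_j.\tag{4}$$

*Step 2: the corrupted blocks.* For a signal coordinate $j=(v,q)$, define the affine functions
$$z_{v,q}=\frac{10}a\big(\Delta_j+o_j-\Delta_{j'}-o_{j'}\big),\qquad S_{v,q}=\sum_{u\to v}\frac1{Q-1}\sum_{q'\ne q}z_{u,q'}.$$
The corrupted covariates vanish off the support of $\beta^*$. On the support, we specify each group's gradient minus $\Delta$.

Two *clamp* groups have identity Hessian. They take the values $o_j$ and $o_j-a$ on a signal coordinate $j$, and both take the value $o_{j'}$ on a twin $j'$.

Group $q\in[Q]$ *owns* the signal coordinates $j=(v,q)$. There it takes the value
$$o_j-\frac a{10}(b_v-g_vS_{v,q}).$$
Let $B_q$ contain the linear parts of these rows, and be zero in all other rows. Its absolute row sums are at most $40$, and its absolute column sums are at most $20/(Q-1)$. So $\|B_q\|=O(Q^{-1/2})$.

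Give group $q$ the Hessian $I+B_q+B_q^\top$. The owned rows of $B_q^\top$ vanish, because $S_{v,q}$ omits copy $q$. The owned rows are therefore as specified, and all groups are $\kappa$-conditioned for large $Q$.

On the rows it does not own, a group uses the constant term $+10$ or $-10$. This places it above or below both clamps for every $\beta$. On each coordinate, split the non-owners between the two signs as evenly as possible.

These gradients can be realized by data. Indeed, any affine gradient with Hessian $M\succ0$ on $\mathbb R^s$ comes from $m\ge s$ samples: use the rows of $\sqrt mM^{1/2}$ with suitable responses, and pad with zero rows.

*Step 3: decoding.* Put $\hat z_{v,q}=\mathrm{clip}_{[0,10]}(b_v-g_vS_{v,q})$. The group medians are $y_j=o_j-\frac a{10}\hat z_{v,q}$ and $y_{j'}=o_{j'}$. By (4),
$$r_j-r_{j'}=\frac a{10}(z_{v,q}-\hat z_{v,q}).$$
Both coordinates are active, so $|z_{v,q}-\hat z_{v,q}|\le10c/c_1$.

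Let $\bar z_v\in[0,10]$ be the mean of $\hat z_{v,q}$ over $q$. Then
$$\Big|S_{v,q}-\sum_{u\to v}\bar z_u\Big|\le\frac{20}Q+\frac{20c}{c_1}.$$
Each $\hat z_{v,q}$, and hence $\bar z_v$, is therefore within $200/Q+200c/c_1$ of $(b_v-g_v\sum_{u\to v}\bar z_u)_+$. This is at most $1/100$ for large $Q$ and small $c$. ∎

## D Appendix: Sparse Nearly Stationary Points

We use the $M^*$ bound [Ver18, Section 9.4]: for a bounded set $T$ with Gaussian width $w(T)$, some subspace $E$ of codimension at most $k$ satisfies $\mathrm{diam}(T\cap E)=O(w(T)/\sqrt k)$.

**Proof of Theorem 3.** We show that the scores nearly factor through a space of dimension $k$, and apply Brouwer's theorem in that space. It suffices to obtain gap $26\eta\tau$ with $k+1$ atoms, when $1/\eta$ is an integer.

*Step 1: scores from counts.* Let $\rho_i=\langle x_i,\beta\rangle-y_i$, and let $N_a(t)$ be the fraction of samples with $\langle a,x_i\rangle\rho_i>t$. The function
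$$\phi(p)=\mathrm{clip}_{[0,1]}\Big(\frac{p-\epsilon}{1-2\epsilon}\Big)$$
is $2$-Lipschitz, and $\phi(N_a(t))$ is the fraction of retained values above $t$. Hence
$$r_a=-\tau+\int_{-\tau}^\tau\phi(N_a(t))\,dt.$$

Put $h=\eta\tau$. For $u\in\{-\tau,-\tau+h,\dots,\tau-h\}$, define
$$z_{a,u}(\lambda)=\frac1h\int_u^{u+h}N_a(t)\,dt=\frac1n\sum_i\mathrm{clip}_{[0,1]}\Big(\frac{\langle a,x_i\rangle\rho_i-u}h\Big).$$
This is a continuous map into $\mathbb R^M$, where $M=2|\mathcal A|/\eta$.

Define $\Psi_a(z)=-\tau+h\sum_u\phi(z_{a,u})$. The map $\Psi$ is $4\tau$-Lipschitz for the sup norms. Since $N_a$ is monotone, the discretization errors telescope, and $\|\Psi(z(\lambda))-r(\lambda)\|_\infty\le\eta\tau$.

*Step 2: the counts lie near a subspace.* Fix $i$. Its $M$ summands are monotone, piecewise linear functions of $\rho_i$ with values in $[0,1]$. Together they have at most $2M$ breakpoints $t_0<\dots<t_P$.

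Let $\chi_l$ be the ramp that rises from $0$ to $1$ on $[t_{l-1},t_l]$. Each summand is a constant plus $\sum_lc_l\chi_l(\rho_i)$, where $\sum_l|c_l|\le1$. The vector $(\chi_l(\rho_i))_l$ is a convex combination of the step vectors $(\mathbf 1\{l\le p\})_l$.

We have $\mathbf 1\{l\le p\}=\langle F_l,G_p\rangle$, where $F_l$ indicates the dyadic intervals containing $l$, and $G_p$ indicates the dyadic decomposition of $\{1,\dots,p\}$. Both have norm $O(\sqrt{\log M})$. Concatenating over $i$ with weights $n^{-1/2}$ gives
$$z_{a,u}(\lambda)=z^0_{a,u}+\langle v_{a,u},\varphi(\lambda)\rangle,\qquad\|v_{a,u}\|,\ \|\varphi(\lambda)\|=O(\sqrt{\log M}),$$
where $z^0$ and the $v_{a,u}$ do not depend on $\lambda$.

The set $T=\mathrm{conv}\{\pm v_{a,u}\}$ has Gaussian width $O(\log M)$. Apply the $M^*$ bound with $k=O(\eta^{-2}\log^3M)$. By linear programming duality,
$$\min_{\varphi'\in E^\perp}\ \max_{v\in T}\ \langle v,\varphi(\lambda)-\varphi'\rangle=\max_{v\in T\cap E}\langle v,\varphi(\lambda)\rangle\le\eta.$$
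Thus every $z(\lambda)$ is within $\eta$, in sup norm, of one affine subspace $L$ of dimension at most $k$.

Let $\Phi(\lambda)$ be the point of $L$ nearest to $z(\lambda)$ in the $\ell_q$ norm, with $q=\max(2,\log M)$. This norm is strictly convex, so $\Phi$ is continuous. It is also within a factor $e$ of the sup norm. Therefore
$$\|\Psi(\Phi(\lambda))-r(\lambda)\|_\infty\le(1+4e)\eta\tau\le12\eta\tau.\tag{5}$$

*Step 3: a sparse fixed point.* Take a simplex $B\subset L$ containing the image of $\Phi$. Triangulate it so finely that $\Psi$ varies by at most $\eta\tau$ on each cell. Assign to each vertex $z$ the unit weight on an atom minimizing $\Psi_a(z)$, and interpolate linearly. This gives a continuous map $z\mapsto\lambda(z)$ whose values have at most $k+1$ nonzero weights.

By Brouwer's theorem, some $z\in B$ satisfies $z=\Phi(\lambda(z))$. Every active atom of $\lambda(z)$ minimizes $\Psi$ at a vertex of a cell containing $z$. By (5), the value of $\Psi$ at that vertex is within $13\eta\tau$ of $r(\lambda(z))$. Hence $\mathrm{gap}(\lambda(z))\le26\eta\tau$. ∎

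## E Appendix: Hardness for the Trimmed Mean

**Proof of Theorem 4.** Giving each node its own outliers would produce signals of size $1/N$. We instead let each outlier serve many nodes through random signs, which produces signals of size $1/\sqrt N$.

Let $Q$ and $B$ be large absolute constants. The coordinates are $0$ and the pairs $(v,q)$ with $q\in[Q]$. Thus $d=NQ+1$, and we take $\beta^*=e_0$. Put
$$U=B\sqrt d,\qquad\iota=d^{-2},\qquad\nu=d^{-4},\qquad\zeta_j=\beta_j/\nu\quad(j\ne0),$$
and let $L_{v,q}=g_v\sum_{u\to v}\zeta_{u,q}-b_v$.

*Step 1: the outliers.* A *template* is a partition of the coordinates into sets $W_l$, together with affine forms $\ell_l$ whose linear coefficients are nonnegative and supported in $W_l$. Given a template, draw independent uniform signs $h_l$ and a uniform $t\in[-U,U]$. Define $(x,y)$ by the following identity in $\beta\in\mathbb R^d$:
$$\langle x,\beta\rangle-y=n\Big(\sum_lh_l\Big(\ell_l+\nu\sum_{j\in W_l}\beta_j\Big)-t\Big).$$
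For $j\in W_l$, the entry $x_j$ has sign $h_l$ and magnitude at least $n\nu$.

Let $Z=\sum_lh_l\ell_l$. Up to an error $\nu/U$, the expected sign of $x_j(\langle x,\beta\rangle-y)$ is
$$\mathbb E\big[h_l\,\mathrm{clip}_{[-1,1]}(Z/U)\big]=\frac{\pi_l\ell_l}U,\qquad\pi_l=\frac12\int_{-1}^1\Pr\big(|Z-h_l\ell_l+\theta\ell_l|<U\big)\,d\theta.$$
By Chebyshev's inequality,
$$\max\Big(0,\ 1-U^{-2}\sum_{l'}\ell_{l'}^2\Big)\le\pi_l\le1.\tag{6}$$

Each set $\{v\}\cup\{u:u\to v\}$ meets at most six others. So we can color the nodes with seven colors such that these sets are disjoint within each color. An outlier chooses its template as follows.

- With probability $1/2$, it uses the singletons $\{j\}$ with forms $\zeta_j$, for $j\ne0$.
- Otherwise it picks a uniform color and a uniform $q\in[Q]$. For each node $v$ of that color, it uses the set $(\{v\}\times[Q])\cup\{(u,q):u\to v\}$ with form $7L_{v,q}$.

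In both cases, the remaining coordinates form one set with the zero form.

Let $o_j$ be the average of $\pi_l\ell_l/U$ over templates, where $W_l$ is the set containing $j$. Then $o_0=0$, and for $j=(v,q)$,
$$2Uo_j=\pi_j\zeta_j+\frac1Q\sum_{q'}\pi_{v,q'}L_{v,q'}+\frac1Q\sum_{w:\,v\to w}\pi_{w,q}L_{w,q}.\tag{7}$$
Here $\pi_j$ belongs to the singleton form $\zeta_j$, and $\pi_{v,q}$ belongs to the form $7L_{v,q}$.

*Step 2: the scores.* For a law $P$ and $o\in[-1,1]$, let $\Gamma(P,o)$ be the $\epsilon$-trimmed mean of
$$(1-\epsilon)P+\tfrac{\epsilon(1+o)}2\,\delta_{+\infty}+\tfrac{\epsilon(1-o)}2\,\delta_{-\infty}.$$
Values of $o$ outside $[-1,1]$ are clipped. Since $\Gamma$ is an average of quantiles of $P$, it is monotone in $o$, monotone in $P$ for the stochastic order, and $2$-Lipschitz in $P$ for the Wasserstein distance $W_1$.

A clean value on coordinate $j$ has the law $P_j$ of $\sigma Y+\Delta_jY'$. Here $\sigma^2=1+\|\Delta\|^2\in[1,3]$, and for independent standard Gaussians $G_1,G_2$,
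$$Y=\tfrac12(G_1^2-G_2^2),\qquad Y'=\tfrac12(G_1^2+G_2^2)\ge0.$$
Let $\Gamma_0(o)=\Gamma(\mathrm{law}(Y),o)$. This function is odd. Its derivative is $\epsilon/(2-4\epsilon)$ times the difference of two quantiles of $Y$ whose levels differ by at least $2/3$. So the derivative is $\Omega(\epsilon)$ on $(-1,1)$, and it is bounded near $0$.

We claim that with probability at least $0.9$, for all $\beta$ and $j$,
$$\Gamma(P_j,o_j-\iota)-\iota\le r_j\le\Gamma(P_j,o_j+\iota)+\iota.\tag{8}$$
The events $\{x_j(\langle x,\beta\rangle-y)>u\}$ are halfspaces in $(x_jx,x_jy)$. By the VC inequality, their empirical probabilities are uniformly accurate to $O(\sqrt{d/(\epsilon n)})$, among the clean samples and among the outliers.

All clean values are $O(\log(nd))$, and $P_j$ has exponential tails. Since $n\ge d^6$, the empirical clean law is within $\iota/2$ of $P_j$ in $W_1$. An outlier's value exceeds this bound on the clean values in magnitude, except with probability $O(n^{-1/2})$. Moving the exceptional outliers to $-\infty$, or to $+\infty$, gives the two sides of (8).

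*Step 3: localization.* Suppose that $\mathrm{gap}(\beta)\le c/\sqrt N$. Since $\Delta_0\le0$ and $o_0=0$, (8) gives $r_0\le O(\iota)$. For an active $j\ne0$ we have $\Delta_j>0$, so
$$\sigma\Gamma_0(o_j-\iota)\le r_j+\iota\le\mathrm{gap}(\beta)+O(\iota).$$
For small $c$ and large $N$, this implies
$$2Uo_j\le10^{-3}\qquad\text{whenever }\zeta_j>0.\tag{9}$$

Since every $L_{v,q}\ge-10$, (7) now gives $\pi_j\zeta_j\le12$ for all $j\ne0$. Multiply by $\zeta_j$ and sum. With $Z=\sum_jh_j\zeta_j$, we obtain
$$\mathbb E\min(Z^2,U|Z|)=\sum_j\pi_j\zeta_j^2\le12\sqrt d\,\|\zeta\|.$$
By Paley–Zygmund, $\Pr(|Z|\ge\|\zeta\|/2)\ge3/16$. So the left side is at least $\frac3{64}\min(\|\zeta\|^2,U\|\zeta\|)$. For $B>256$, it follows that $\|\zeta\|\le256\sqrt d$.

*Step 4: decoding.* We now have $\|\Delta\|_1=O(\nu d)\le\iota$. Hence coordinate $0$ is active, and every $P_j$ is within $O(\iota)$ of the law of $Y$. By (8), for every $j$,
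$$\Gamma_0(o_j+\iota)\ge r_j-O(\iota)\ge r_0-\mathrm{gap}(\beta)-O(\iota)\ge-\mathrm{gap}(\beta)-O(\iota).$$
As before, this implies
$$2Uo_j\ge-10^{-3}\qquad\text{for all }j.\tag{10}$$

Every template has $\sum_l\ell_l^2=O(d)$, with an absolute constant. By (6), every $\pi$ is $1-O(B^{-2})$. In particular $\zeta_j\le24$ and $|L_{v,q}|\le500$.

Let $\bar z_v$ be the mean of $\zeta_{v,q}$ over $q$. For large $B$ and $Q$, (7) becomes
$$\Big|2Uo_{v,q}-\zeta_{v,q}+b_v-g_v\sum_{u\to v}\bar z_u\Big|\le O(B^{-2})+\frac{1000}Q\le10^{-3}.$$
Together with (9) and (10), this shows that each $\zeta_{v,q}$ is within $2\cdot10^{-3}$ of $(b_v-g_v\sum_{u\to v}\bar z_u)_+$. Averaging over $q$ shows that $\bar z$ solves the network. ∎
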